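# Two-Agent, Two-Stage LQG Control Is NEXP-Complete: A Limit on State and Prescription Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing common and private histories is a leading proposal for overcoming the doubly exponential cost of decentralized planning. We test it in linear-quadratic-Gaussian (LQG) control, where the state representation problem is solved for a single agent. We prove that approximating the optimal LQG cost over all policies is NEXP-complete for two agents and two stages. This holds with perfect recall, nondegenerate noise, a strictly convex cost, polynomially bounded data and inverse-polynomial accuracy. One agent or one stage is solvable in polynomial time, so this classifies every fixed team size and horizon. Hardness persists for stable time-invariant plants with two-step delayed sharing, where a constant common state and a two-step private window are lossless. Near-optimal prescriptions have no polynomial-size circuits unless NEXP = PSPACE. We also prove that Witsenhausen's information pattern is NP-hard with Gaussian vector data.

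## 1 INTRODUCTION

Planning is difficult when cooperating agents see different data. For finite Dec-POMDPs it is NEXP-complete with two agents (Bernstein et al., 2002). The common information approach (Nayyar et al., 2013) introduces a coordinator who selects *prescriptions*, which are maps from private information to actions. Kao and Subramanian (2021) propose to make this practical by learning compressed common and private states. They leave the representation of the prescriptions themselves as an open direction.

Would a perfect state representation make the problem tractable? LQG control is the natural test. For one agent the Kalman filter gives such a representation, and the optimal controller is computed in polynomial time. For two agents, Witsenhausen (1968) showed that nonlinear policies can beat all linear ones. The classical hardness theorem for his problem replaces the Gaussian laws by arbitrary discrete laws and encodes the hard instance in those laws (Papadimitriou and Tsitsiklis, 1986). It leaves open the complexity of two-agent LQG control itself.

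We determine that complexity. Theorem 5 shows that two agents and two stages already give NEXP-completeness. The proof has three parts. Theorem 1 shows that a near-optimal encoder for a suitable Gaussian channel is linear up to a choice of signs. Theorem 3 shows that an optimization problem about such signs, viewed as functions of a Gaussian vector, is NEXP-hard. Theorem 4 realizes that problem with two agents. Corollary 6 draws the consequences for representations, and Theorem 7 treats Witsenhausen's pattern.

The main obstacle comes from having only two agents. There is no spare agent to observe and enforce a constraint. Whatever the signs depend on must be known to both agents at the last stage, and ordinarily they could freeze it at a constant without loss. We prevent this with a very accurate channel in the opposite direction. That channel cannot profit from weak side information, yet it admits discontinuous encoders almost for free. These two properties let a quadratic cost force a specific nonlinear policy.

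**Related Work.** Linear policies are optimal for static LQG teams (Radner, 1962) and for partially nested ones (Ho and Chu, 1972). Bansal and Başar (1987) identify nonclassical problems with linear optima, using the optimality of uncoded transmission (Goblick, 1965). For general problems, Saldi et al. (2017) prove asymptotic optimality of quantized policies, and Park and Sahai (2013) obtain constant-factor approximations for scalar two-controller systems. Etesami and Touri (2027) show that a nonaffine optimal controller in the scalar Witsenhausen problem has no closed form. Olshevsky (2019) strengthens the discrete hardness theorem to inapproximability. In finite models, Liu and Zhang (2023) obtain quasi-polynomial algorithms under observability and structural assumptions on information sharing.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random vector, and $\gamma$ for the standard Gaussian law. Relative entropy, mutual information and differential entropy are $\mathrm{KL}$, $I$ and $h$. A sign vector also denotes the corresponding diagonal matrix. The letters $c,C$ denote positive absolute constants. The notation $O^*(\cdot)$ hides a factor polynomial in the size of the combinatorial instance and independent of the small parameters $\eta,\theta$.

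### 2.1 LQG Team Model

There are $N$ agents and $T$ stages. Agent $k$ observes and acts according to
$$O_t^k=C_t^k\xi+\sum_{\tau<t}F_{t,\tau}^kA_\tau+V_t^k,\qquad A_t^k=\pi_t^k(O_{1:t}^k).$$
Here $A_t=A_t^{1:N}$, the vectors $\xi$ and $V_t^k$ are independent centered Gaussians, and each $\pi_t^k$ is an arbitrary Borel map. The cost is
$$J(\pi)=\mathbb E\big[(\xi,A_{1:T})^\top\Omega\,(\xi,A_{1:T})\big],\qquad J^*=\inf_\pi J(\pi).$$
This is a linear system with state $(\xi,A_{1:t-1})$. Randomization, even if shared, does not lower $J^*$, because one can fix the random seed.

An instance with rational data is *$\kappa$-regular* if its total dimension and all its matrix norms are at most $\kappa$, and if $\Omega$ and the covariances of $\xi$ and $V_t^k$ are at least $I/\kappa$. The promise problem $\mathrm{LQG}(N,T)$ takes such an instance, $\kappa$ in unary, and a rational $\beta$. It asks whether $J^*\le\beta$ or $J^*\ge\beta+1/\kappa$.

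### 2.2 Information Inequalities

We use four standard facts.

**(I1)** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}^2\le H^2\le\mathrm{KL}(P\|Q)$. For $0\le f\le1$ we have $\mathbb E_Pf\le2\mathbb E_Qf+2H^2$, and likewise with $P,Q$ exchanged.

**(I2)** Any $Y\sim P$ can be coupled with $Y^*\sim\gamma$ so that $\|Y-Y^*\|^2\le2\,\mathrm{KL}(P\|\gamma)$ (Talagrand, 1996). In particular, $|\mathbb EY|^2\le2\,\mathrm{KL}(P\|\gamma)$.

**(I3)** Suppose $Y-R-S$ is a Markov chain, $(R,S)$ is Gaussian, and $\mathrm{Cov}(R|S)\succeq a\,\mathrm{Cov}(R)$. Then $I(Y;R|S)\ge a\,I(Y;R)$. This is the entropy contraction given by the Gaussian logarithmic Sobolev inequality (Gross, 1975).

**(I4)** Let $x$ be Gaussian, let $O$ be any observation, and let $\zeta\sim\gamma$ be independent of both. Then $C_t=\mathrm{Cov}(x\mid O,\sqrt t\,x+\zeta)$ satisfies $\mathbb EC_0-\mathbb EC_t=\int_0^t\mathbb E[C_\tau^2]\,d\tau$ (see Payaró and Palomar, 2009).

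## 3 BOOLEAN REPRESENTATIONS IN LQG TEAMS

We first represent bits by actions, then state a hard problem about these bits, and finally build the team.

### 3.1 Representing Bits

Let $x,w\in\mathbb R^m$ be independent standard Gaussians. Put
$$g_i=1+i/m,\qquad G=\mathrm{diag}(g_i),\qquad\Sigma=I+G^2.$$
An encoder plays $u(x)$. A decoder sees $y=u+w$ and plays $v(y)$. The cost of this *forward link* is
$$c_F=y^\top\Sigma^{-1}y+(x-v)^\top\Sigma(x-v).$$
For any $\sigma\in\{\pm1\}^m$, direct expansion gives
$$u=G\sigma x+d,\quad v=\Sigma^{-1}G\sigma y\quad\Longrightarrow\quad c_F=|x|^2+|w+d|^2.\tag{1}$$
Thus every sign vector gives a policy of cost $2m$. All near-optimal policies are close to one of these.

**Theorem 1.** *For any $u,v$ of finite cost, write $\mathbb Ec_F=2m+2\epsilon$. Then $\epsilon\ge0$ and*
$$\min_\sigma\|u-G\sigma x\|^2\le Cm^C(\epsilon^{0.99}+\epsilon).$$

The proof is in Appendix A. We need both the polynomial dependence on $m$ and the exponent close to one.

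### 3.2 Representing Computations

**Definition 2.** A *sign instance* consists of integers $n\le m$, a set $L\subseteq[m]$, a number $p\le1/10$ with $1/(2p)$ an integer, and a quadratic polynomial $\Phi:\{\pm1\}^m\to\mathbb Z_{\ge0}$. Its size includes $m$, $1/p$ and the magnitudes of the coefficients of $\Phi$.

A *field* is a Borel map $\sigma:\mathbb R^n\to\{\pm1\}^m$. Let $z,\hat z\in\mathbb R^n$ be standard Gaussians with coordinatewise correlation $\cos(\pi p)$.

- **(F1)** The *sensitivity* is $\mathcal N(\sigma)=\sum_{i\in L}\mathbb P[\sigma_i(z)\ne\sigma_i(\hat z)]$.
- **(F2)** The *defect* is the minimum, over orthogonal matrices $O$, of $\mathbb P[\Phi(\sigma(z))\ne0\text{ or }\sigma_{1:n}(z)\ne\operatorname{sgn}(Oz)]$.
- **(F3)** The field is *exact* if it depends only on $\operatorname{sgn}z$ and satisfies $\sigma_{1:n}=\operatorname{sgn}z$ and $\Phi(\sigma)=0$.

**Theorem 3.** *Given a sign instance and a rational $N_0\in[0,m]$, it is NEXP-hard to distinguish the following cases.*

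- **Yes:** *some exact field has $\mathcal N(\sigma)\le N_0$.*
- **No:** *every field of defect at most $p^2$ has $\mathcal N(\sigma)\ge N_0+p^2$.*

The proof is in Appendix B.

### 3.3 The Two-Agent Team

Fix a sign instance. We choose a large weight $W$ and then a small rational $\theta$, with $W$ and $1/\theta$ polynomially bounded. Set
$$\eta=\theta^4,\qquad\lambda=\eta^6.$$
Choose a rational $\nu\le1$ such that $\tau=\eta^2+1/\nu$ satisfies $|\tau/(1+\tau)-\cos(\pi p)|\le\eta$. Then $1/\nu=O^*(1)$.

Take independent standard Gaussians $z,\zeta'\in\mathbb R^n$, $\;x,w,\zeta\in\mathbb R^m$, $\;w'\in\mathbb R^{2n}$ and $w_0\in\mathbb R$. Take an independent $\zeta''\sim N(0,\nu I_n)$. Define
$$x'=\eta x+\zeta,\qquad\tilde z=\eta z+\zeta',\qquad z'=z+\zeta'',\qquad X=(x'_{1:n},\tilde z),\qquad\bar w=\sum_{i=0}^mw_i.$$
Both agents have perfect recall.

| | Agent 1 sees | Agent 1 plays | Agent 2 sees | Agent 2 plays |
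|---|---|---|---|---|
| Stage 1 | $z,\ x$ | $u\in\mathbb R^m$ | $x',\ \tilde z,\ z'$ | $s\in\mathbb R^{2n},\ \hat u\in\mathbb R^L$ |
| Stage 2 | $Y=s+\lambda w',\ \bar w$ | $\hat X\in\mathbb R^{2n},\ b\in\mathbb R^{m+1}$ | $y=u+w,\ z$ | $v\in\mathbb R^m$ |

Choose $M\succeq0$ and a constant $M_0$ with $(1,\sigma)^\top M(1,\sigma)=M_0-\Phi(\sigma)$ on $\{\pm1\}^m$. This is possible because adding a multiple of the identity to $M$ changes only $M_0$. Put $\bar v=(w_0,G^{-1}\Sigma v)$. The team's cost is
$$c_F+c_R+\theta c_1+\theta\eta^2c_2,$$
where
$$\begin{aligned}
c_R&=|s|^2+\lambda^{-2}|X-\hat X|^2+|s_{1:n}-x'_{1:n}|^2,\\
c_1&=-W\sum_{j\le n}\frac{s_{n+j}y_j}{g_j}+\sum_{i\in L}\frac{\hat u_i^2-2\hat u_iy_i}{2g_i^2},\\
c_2&=W(m+1)(b-\bar v)^\top M(b-\bar v).
\end{aligned}$$
This quadratic form is nonnegative for small $\theta$, since $c_F+c_R\ge|y|^2/5+|s|^2$.

The forward link forces $u\approx G\sigma(z)x$ for some field $\sigma$. The *reverse link* $c_R$ and the first sum in $c_1$ force $\sigma_{1:n}\approx\operatorname{sgn}(Oz)$. The second sum measures $\mathcal N(\sigma)$, and $c_2$ measures $\mathbb E\Phi(\sigma)$. Define
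$$\bar J=2m+4n+\eta^2(2n-\operatorname{tr}\Sigma^{-1})+\theta\eta^2\Big(W\big[(m+1)\operatorname{tr}M-M_0-\tfrac{2n}{\pi}\big]-\tfrac{|L|}2\Big).$$

**Theorem 4.** *For suitable polynomially bounded $W$ and $1/\theta$, the Yes case gives $J^*\le\bar J+\theta\eta^2(N_0+p^2/4)$. The No case gives $J^*\ge\bar J+\theta\eta^2(N_0+3p^2/4)$.*

The proof is in Section 4.

### 3.4 Main Result

**Theorem 5.** *For all fixed $N\ge2$ and $T\ge2$, the problem $\mathrm{LQG}(N,T)$ is NEXP-complete. If $N=1$ or $T=1$, it is in P.*

**Proof.** Theorems 3 and 4 give hardness for $N=T=2$ with an inverse-polynomial gap. Further agents and stages can be left idle. Appendix C.1 makes the instance regular, and Appendix C.2 proves membership in NEXP. If $N=1$ or $T=1$, the team is partially nested. An optimal linear policy is then found by solving a linear system (Radner, 1962; Ho and Chu, 1972). ∎

Since P ≠ NEXP, two-agent LQG control has no polynomial-time algorithm, unconditionally.

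**Corollary 6.**

*(a) Unless NEXP = PSPACE, instances of $\mathrm{LQG}(2,2)$ do not always have $1/(3\kappa)$-optimal policies computed by polynomial-size Boolean circuits from finite-precision observations.*

*(b) Approximating the optimal long-run average cost to inverse-polynomial accuracy is NEXP-hard for stable time-invariant LQG plants with two agents. This holds with two-step delayed sharing, on instances where each agent can discard everything except its own last two observations without loss.*

The proof is in Appendix C.3. Part (a) covers any polynomial-size combination of state networks and policy networks evaluated at polynomial precision.

**Theorem 7.** *Let $x,w\in\mathbb R^m$ be independent standard Gaussians. Let two controllers act once each, through arbitrary Borel maps $u(x)$ and $v(u+w)$. Let the cost be a nonnegative quadratic form in $(x,w,u,v)$ with polynomially bounded coefficients. Approximating the optimal cost to inverse-polynomial accuracy is NP-hard.*

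The proof is in Appendix C.4.

### 3.5 Comparisons to Existing Results

**Relation to Bernstein et al. (2002).** Their reduction uses freely chosen finite transition tables and a growing horizon. Ours uses linear maps, Gaussian noise and two stages. The growing parameter is the dimension.

**Relation to Papadimitriou and Tsitsiklis (1986) and Olshevsky (2019).** Their instances are specified by discrete distributions. In Theorem 7 both distributions are standard Gaussian, and the instance is specified by the cost matrix alone.

**Relation to Kao and Subramanian (2021).** In Corollary 6(b), lossless states in a time-invariant domain are known in advance, and the common state is a single point. The difficulty lies entirely in finding and representing prescriptions. The delay cannot be reduced to one step, since that pattern is partially nested.

## 4 OPTIMALITY GAP ANALYSIS

### 4.1 The Reverse Link

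Fix a policy of finite cost. Put $S=(z,x)$ and $R=(x'_{n+1:m},z')$, so that $s$ is a function of $(X,R)$. The variable $\bar w$ is independent of $(S,X,R,Y)$. Define
$$\mathcal K_0=\mathrm{KL}(P_Y\|\gamma)+\tfrac12\|s_{1:n}-x'_{1:n}\|^2,\qquad\mathcal K=\mathcal K_0+I(Y;S)+I(Y;R|X,S).$$

**Lemma 8.** *We have $\mathbb Ec_R\ge4n-2n\lambda^2+2\mathcal K$ and $\|\mathbb E[s|S]\|\le\sqrt{2\mathcal K}$. For $j\le n$ and $|f|\le1$,*
$$|\mathbb E[s_{n+j}x'_jf(z)]|\le C(\sqrt{\mathcal K}+\lambda).$$

**Proof.** Comparison with Gaussian densities gives
$$\begin{aligned}
\|s\|^2+2n\lambda^2&=2\,\mathrm{KL}(P_Y\|\gamma)+2h(Y)-2n\log(2\pi),\\
\lambda^{-2}\|X-\hat X\|^2&\ge2h(X|Y,S)-2n\log(2\pi\lambda^2).
\end{aligned}$$
By the chain rule,
$$h(Y)+h(X|Y,S)=I(Y;S)+I(Y;R|X,S)+n\log(2\pi e)+n\log(2\pi e\lambda^2).$$
These give the first claim.

Applying (I2) conditionally on $S$ gives a standard Gaussian $Y^*$, independent of $S$, with $\|Y-Y^*\|^2\le2\mathcal K$. The second claim follows because $\mathbb E[s|S]=\mathbb E[Y|S]$.

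For the third, replacing $s$ by $Y$ leaves the expectation unchanged. Replacing $Y_{n+j}$ by $Y^*_{n+j}$, and then $x'_j$ by $Y_j^*$, changes it by $O(\sqrt{\mathcal K}+\lambda)$. The resulting expectation is zero. ∎

Next we show that a near-optimal reverse encoder almost ignores $R$, and that its decoder gains almost nothing from knowing $S$.

**Lemma 9.** *Suppose $\mathbb Ec_R=O^*(1)$ and $\mathcal K=O^*(\eta^2)$. Then*
$$\mathbb Ec_R\ge4n+2n\eta^2+2\mathcal K_0-O^*(\eta^{2.7}),\tag{2}$$
*and for $j\le n$ and $|f|\le1$,*
$$\mathbb E[s_{n+j}x'_jf(z)]=\mathbb E\big[Y_{n+j}x'_j\,\mathbb E[f(z)|\tilde z]\big]+O^*(\eta^{1.8}).\tag{3}$$

**Proof.** Call an event *rare* if its probability is $O^*(\eta^2)$. By Hölder's inequality, a centered Gaussian of bounded variance restricted to a rare event has $L^2$ norm $O^*(\eta^{0.9})$.

We have $\mathrm{Cov}(R|X,S)\succeq\nu I$ and $\mathrm{Cov}(R|X)\preceq2I$. Applying (I3) conditionally on $X$ gives
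$$I(Y;R,S|X)=I(Y;R|X)\le2\mathcal K/\nu=O^*(\eta^2).\tag{4}$$
Since $I(X;S)\le n\eta^2$, we also have $I(X,Y;S)=O^*(\eta^2)$.

The event $|X-\hat X(Y,S,\bar w)|>\eta^2$ is rare by Markov's inequality. By (I1), it stays rare when the decoder is given an independent copy of $S$. Fix favorable values of that copy and of $\bar w$, and clip each output coordinate at $\pm\eta^{-0.1}$. This yields a function $\bar X(Y)$ that is within $\eta^2$ of $X$ outside a rare event.

For $j\le2n$, let $S_j$ be the coordinate of $S$ for which $X_j=\eta S_j+\text{noise}$. Then
$$\mathbb E[S_j\bar X_j]=\eta+O^*(\eta^{1.7}),\qquad\|\bar X_j\|\le1+O^*(\eta^{0.9}).$$
By (I2) and Cauchy–Schwarz,
$$2I(Y;S)\ge\sum_{j\le2n}\|\mathbb E[S_j|Y]\|^2\ge2n\eta^2-O^*(\eta^{2.7}).$$
Lemma 8 now gives (2).

For (3), let $Y^\circ$ have the conditional law of $Y$ given $X$, and let it be independent of $(S,R)$ given $X$. The event $|Y-s(X,R)|>\eta^2$ is rare. By (4) and (I1), so is the event $|Y^\circ-s(X,R)|>\eta^2$.

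By (I2), each of $s$ and $Y^\circ$ is within $O^*(\eta)$ of a standard Gaussian in $L^2$. Their restrictions to this event therefore have norm $O^*(\eta^{0.9})$, as does that of $x'_j$. Replacing $s$ by $Y^\circ$ on the left of (3) thus costs $O^*(\eta^{1.8})$. Finally, condition on $X$ and use $\mathbb E[f(z)|X]=\mathbb E[f(z)|\tilde z]$. ∎

The last lemma identifies the fields that earn the largest reward from the reverse link.

**Lemma 10.** *Assume the hypotheses of Lemma 9, and assume $\mathcal K_0=O^*(\eta^{2.2})$. For every field $\sigma$ there is $\Lambda\ge0$ such that*
$$\sum_{j\le n}\mathbb E[s_{n+j}x'_j\sigma_j(z)]=\eta\Big(\frac{2n}\pi-\Lambda+O^*(\eta^{0.1})\Big),$$
$$\min_O\mathbb P[\sigma_{1:n}(z)\ne\operatorname{sgn}(Oz)]\le Cn^2\Lambda^{1/6}.$$

**Proof.** Write $\mathbb E[\sigma_j(z)z]=\mu_je_j$ with $\mu_j\ge0$ and $|e_j|=1$. Since the density of $|e_j\cdot z|$ is at most one,
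$$\mu_j=\sqrt{2/\pi}-2\,\mathbb E\big[|e_j\cdot z|;\ \sigma_j\ne\operatorname{sgn}(e_j\cdot z)\big]\le\sqrt{2/\pi}-\mathbb P[\sigma_j\ne\operatorname{sgn}(e_j\cdot z)]^2.\tag{5}$$
Put $\omega_j=e_j\cdot\tilde z$. The Hermite expansion gives $\mathbb E[\sigma_j|\tilde z]=\mathbb E\sigma_j+\eta\mu_j\omega_j$, up to a remainder of norm $O(\eta^2)$ that is independent of $x'$.

By (I2), there is a standard Gaussian $(a,t)\in\mathbb R^n\times\mathbb R^n$ with
$$\|Y-(a,t)\|+\|x'_{1:n}-a\|=O^*(\eta^{1.1}).$$
Hence $\mathbb E[Y_{n+j}x'_j]=O^*(\eta^{1.1})$, and (3) gives
$$\mathbb E[s_{n+j}x'_j\sigma_j]=\eta\mu_j\mathbb E[a_jt_j\omega_j]+O^*(\eta^{1.1}).$$
The variables $t'_j=\operatorname{sgn}(a_j)t_j$ are independent standard Gaussians. Put $\Delta_j=\mathbb E[|a_j|(t'_j-\omega_j)^2]$. Since $x'$ is independent of $\tilde z$,
$$\mathbb E[a_jt_j\omega_j]=\tfrac12\mathbb E[|a_j|(t_j^2+\omega_j^2)]-\tfrac12\Delta_j=\sqrt{2/\pi}-\tfrac12\Delta_j+O^*(\eta).$$
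The first claim therefore holds with
$$\Lambda=\sum_j\Big[\sqrt{2/\pi}\,\big(\sqrt{2/\pi}-\mu_j\big)+\tfrac12\mu_j\Delta_j\Big].$$

For the second claim we may assume $\Lambda\le c$. Then $\Delta_j\le C\Lambda$, and (5) shows that $\sigma_j=\operatorname{sgn}(e_j\cdot z)$ except with probability $C\sqrt\Lambda$.

Splitting according to whether $|a_j|\ge\delta$ gives $\|t'_j-\omega_j\|^2\le\Delta_j/\delta+C\sqrt\delta$ for every $\delta>0$. Thus $\|t'_j-\omega_j\|\le C\Lambda^{1/6}$, and so $|e_i\cdot e_j|\le C\Lambda^{1/6}$ for $i\ne j$. By polar decomposition there is an orthonormal basis whose $j$th vector is within $Cn\Lambda^{1/6}$ of $e_j$. A union bound finishes the proof. ∎

### 4.2 Proof of Theorem 4

We begin with identities used in both cases. Let $u=G\sigma(z)x+d$ for some field $\sigma$, and put $r=\|d\|$. The noise $w$ is independent of all first-stage actions, and $\mathbb E[x|z,X,R]=\eta x'/(1+\eta^2)$. With Lemma 8, this gives
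$$\frac{\mathbb E[s_{n+j}y_j]}{g_j}=\frac\eta{1+\eta^2}\mathbb E[s_{n+j}x'_j\sigma_j]+O(r\sqrt{\mathcal K}),\tag{6}$$
$$\min_{\hat u_i}\frac{\mathbb E[\hat u_i^2-2\hat u_iy_i]}{2g_i^2}=-\frac12\Big(\frac\eta{\sqrt{1+\eta^2}}\|\mathbb E[\sigma_i|\tilde z,z']\|+O(r)\Big)^2.\tag{7}$$
Two conditionally independent copies of $z$ given $(\tilde z,z')$ have correlation $\tau/(1+\tau)$. Their joint law is within $O^*(\eta)$ of that of $(z,\hat z)$ in total variation. Hence
$$\sum_{i\in L}\|\mathbb E[\sigma_i|\tilde z,z']\|^2=|L|-2\mathcal N(\sigma)+O^*(\eta).\tag{8}$$

Let $v^\circ=\Sigma^{-1}G\sigma y$. If $v=v^\circ$, then $\bar v=(w_0,\sigma y)$. Its covariance given all of agent 1's information is $I-(1,\sigma)(1,\sigma)^\top/(m+1)$. For this decoder, therefore,
$$\min_b\mathbb Ec_2=W\big[(m+1)\operatorname{tr}M-M_0+\mathbb E\Phi(\sigma)\big].\tag{9}$$

**The Yes case.** Let $\sigma$ be exact with $\mathcal N(\sigma)\le N_0$. Use $u=G\sigma x$ and $v=v^\circ+\eta\Sigma^{-1}x'$. Then $\Sigma(x-v)=(1-\eta^2)x-G\sigma w-\eta\zeta$, so
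$$\mathbb Ec_F=2m-(\eta^2-\eta^4)\operatorname{tr}\Sigma^{-1}.$$
On the reverse link use, for $j\le n$,
$$s_j=x'_j+\eta^3\operatorname{sgn}x'_j,\qquad s_{n+j}=\operatorname{sgn}(x'_j)\,\tilde z_j,$$
$$\hat X_j=Y_j-\eta^3\operatorname{sgn}Y_j,\qquad\hat X_{n+j}=\operatorname{sgn}(Y_j)\,Y_{n+j}.$$
A sign is decoded wrongly only if $|w'_j|\ge\eta^{-3}$, and the contribution of this event is smaller than any power of $\eta$. Thus $\mathbb Ec_R=4n+2n\eta^2+O^*(\eta^3)$. Also,
$$\mathbb E[s_{n+j}x'_j\sigma_j]=\mathbb E|x'_j|\cdot\mathbb E[\tilde z_j\operatorname{sgn}z_j]=\frac{2\eta}\pi+O(\eta^3).$$
Take $\hat u$ and $b$ to be the minimizers in (7) and (9). Since $r=0$ and $\|v-v^\circ\|=O^*(\eta)$, adding the terms gives
$$J\le\bar J+\theta\eta^2\big(N_0+O^*(\eta^{3/4})\big).$$
This proves the Yes case for small $\theta$.

**The No case.** Consider any policy with $J\le\bar J+\theta\eta^2(m+1)$; all other policies already satisfy the claimed bound. Let $2m+2\epsilon$ be the forward cost of its encoder with the decoder $\mathbb E[x|z,y]$. Define $\sigma_i(z)=\operatorname{sgn}\mathbb E[u_ix_i|z]$, which selects the closest sign vector for each $z$. Theorem 1, applied for each $z$, and Jensen's inequality give
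$$r^2=O^*(\epsilon^{0.99}+\epsilon).\tag{10}$$
Given $z$, the observations $\tilde z,z'$ are independent of $(x,y,x')$. By (I4), every admissible decoder $v$ therefore satisfies
$$\mathbb Ec_F\ge2m+2\epsilon-\int_0^{\eta^2}\mathbb E\operatorname{tr}(\Sigma C_t^2)\,dt,\qquad C_t=\mathrm{Cov}(x\mid z,y,\sqrt t\,x+\zeta).\tag{11}$$

*Step 1: a coarse bound.* The integrand in (11) is $O^*(1)$. By (6), (7) and Lemma 8,
$$\mathbb Ec_1\ge-O^*(\eta^2+r^2+\mathcal K).\tag{12}$$
Combining this with (10), (11), Lemma 8 and $c_2\ge0$ yields
$$\epsilon+\mathcal K\le O^*(\eta^2)+\theta\,O^*(\epsilon^{0.99}+\epsilon+\mathcal K).$$
By Young's inequality, $\theta\,O^*(\epsilon^{0.99})\le\epsilon/4+O^*(\theta^{100})$. For small $\theta$ we conclude that
$$\epsilon+\mathcal K=O^*(\eta^2),\qquad r=O^*(\eta^{0.99}).$$
The bound on $J$ now also gives $\mathbb Ec_R=O^*(1)$ and $\mathbb Ec_F\le2m+O^*(\eta^2)$.

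*Step 2: a sharper bound.* Compare the joint law of $(x,z,y,\sqrt t\,x+\zeta)$ with its law when $d=0$. Their relative entropy is $r^2/2$, so their total variation distance is $O(r)$.

The quantity $\mathbb E\operatorname{tr}(\Sigma C_t^2)$ is the expectation of a quartic polynomial in four copies of $x$, drawn independently given the observations. The laws of these four copies also differ by $O(r)$ in total variation, and each copy is standard Gaussian. By Cauchy–Schwarz, the two expectations differ by $O^*(\sqrt r)$. When $d=0$ we have $C_t=(\Sigma+tI)^{-1}$. Hence
$$\mathbb Ec_F\ge2m+2\epsilon-\eta^2\operatorname{tr}\Sigma^{-1}-O^*(\eta^{2.4}).\tag{13}$$
Insert (2), (12) and (13) into the bound on $J$. The terms of order $\eta^2$ cancel against $\bar J$, leaving
$$\epsilon+\mathcal K_0=O^*(\theta\eta^{1.98})=O^*(\eta^{2.23}).$$
Thus Lemma 10 applies, and (10) improves to $r=O^*(\eta^{1.1})$.

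*Step 3: reading off the field.* Both $v$ and $v^\circ$ have forward cost at most $2m+O^*(\eta^2)$, the latter by (1). By (11), the conditional-mean decoder has cost at least $2m-O^*(\eta^2)$. Orthogonality puts both $v$ and $v^\circ$ within $O^*(\eta)$ of that decoder in $L^2$. So (9) bounds the actual $\mathbb Ec_2$ from below, up to $O^*(\eta)$.

Combining (2), (6)–(9), (13) and Lemma 10 gives
$$J\ge\bar J+\theta\eta^2\Big(W\Lambda+W\,\mathbb E\Phi(\sigma)+\mathcal N(\sigma)-O^*(\eta^{0.1})\Big).\tag{14}$$
Choose $W$ so that
$$\frac{m+2}W+Cn^2\Big(\frac{m+2}W\Big)^{1/6}\le p^2.$$
Then choose $\theta$ so that the error in (14) is at most $p^2/4$. The assumed bound on $J$ gives $\Lambda+\mathbb E\Phi(\sigma)\le(m+2)/W$. By Lemma 10, the defect of $\sigma$ is at most $p^2$. Hence $\mathcal N(\sigma)\ge N_0+p^2$, and (14) proves the claim. ∎

## 5 CONCLUSION

Two agents and two stages make LQG control as hard as general Dec-POMDP planning. Lossless state compression does not remove this difficulty, because the prescriptions alone can encode an exponentially long proof. Efficient methods therefore need further restrictions on signaling, dimension or accuracy. Our bounds concern inverse-polynomial accuracy in growing dimension. We have not settled constant-factor approximation for two agents, or whether Theorem 7 can be strengthened to NEXP-hardness.

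## A Omitted Analysis in Section 3.1

The inequality $\epsilon\ge0$ is the matching argument of Goblick (1965). The case $\epsilon=0$ is related to the characterization of Gaussian laws by their conditionals (Bhattacharyya, 1943). We need a quantitative version in high dimension.

**Proof of Theorem 1.** Let $P$ be the law of $(x,y)$. Let $Q$ be the law under which $y\sim N(0,\Sigma)$ and $x|y\sim N(v(y),\Sigma^{-1})$. The determinants cancel, so
$$\mathrm{KL}(P\|Q)=\tfrac12\mathbb Ec_F-m=\epsilon.$$
We always have $\|u-Gx\|^2\le C(m+\epsilon)$, so we may assume $\epsilon\le cm^{-10}$. If $\epsilon=0$, run the argument with arbitrarily small positive upper bounds in its place.

*Step 1: second differences of $u$ are small.* Let $\ell(t)=\min(t^2,1)$ and $\psi=\log(dP/dQ)$. Since $H^2=\mathbb E_Q(e^{\psi/2}-1)^2$, we have $\mathbb E_Q\ell(\psi)\le C\epsilon$.

Translating $x$ by $k$ changes $Q$ by a likelihood ratio whose $L^{200}(Q)$ norm is at most $e^{C|k|^2}$. Hölder's inequality and then (I1) give
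$$\mathbb E_P\,\ell(\psi(x+k,y))\le C\epsilon^{0.995}e^{C|k|^2}.$$
Write $Df(x)=f(x+k+k')-f(x+k)-f(x+k')+f(x)$. The second difference in $x$ of the log density of $Q$ is constant. Under $P$, therefore,
$$D\psi=w\cdot Du(x)+(\text{a function of }x).$$
Gaussian anticoncentration gives $\mathbb E\,\ell(w\cdot a+t)\ge\ell(|a|)/8$ for every vector $a$ and scalar $t$. Consequently,
$$\mathbb E\,\ell(|Du(x)|)\le C\epsilon^{0.995}e^{C(|k|^2+|k'|^2)}.\tag{15}$$

*Step 2: truncation.* By (I2), $y$ is within $\sqrt{10\epsilon}$ of an $N(0,\Sigma)$ vector in $L^2$. For $B=C\sqrt{\log(e/\epsilon)}$, Jensen's inequality gives
$$\|(|u_i|-B)_+\|\le\|(|y_i|-B)_+\|\le C\sqrt\epsilon.$$
Let $f$ be $u_i$ clipped at $\pm(B+1)$. Both $\|u_i-f\|^2$ and $\gamma\{u_i\ne f\}$ are at most $C\epsilon$. By Hölder's inequality, the translate of this set by $k$ has measure at most $C\epsilon^{0.995}e^{C|k|^2}$. Since $B^2\epsilon^{0.995}\le C\epsilon^{0.99}$, (15) yields
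$$\|Df\|^2\le C\epsilon^{0.99}e^{C(|k|^2+|k'|^2)}.\tag{16}$$

*Step 3: $u$ is nearly affine.* Take independent $k,k'\sim N(0,tI)$ with $t=c/m$. The average of (16) is at most $C\epsilon^{0.99}$. The orthogonal projection $(I-\mathbb E_k)(I-\mathbb E_{k'})$ annihilates the last three terms of $Df$.

Let $f_j$ be the degree-$j$ Hermite component of $f$ under $N(0,(1+2t)I)$, and put $a=t/(1+2t)$. By Mehler's formula, the projection of $f(x+k+k')$ has squared norm
$$\sum_j\big[1-2(1-a)^j+(1-2a)^j\big]\|f_j\|^2\ge2a^2\sum_{j\ge2}\|f_j\|^2.$$
The inequality holds because the bracket is the probability that $j$ independent trials hit both of two disjoint events of probability $a$.

The density of $\gamma$ is at most $C$ times that of $N(0,(1+2t)I)$. Summing over the coordinates of $u$, we obtain a matrix $K$ and a vector $b$ with
$$\|u-Kx-b\|^2\le\delta^2:=Cm^3\epsilon^{0.99}.$$
Our assumption on $\epsilon$ ensures $\delta\le cm^{-3}$.

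*Step 4: identifying the affine map.* Let $P'$ be the law of $(x,Kx+b+w)$. Then $\mathrm{KL}(P\|P')\le\delta^2/2$, so $H(P',Q)\le C\delta$. Comparing the characteristic functions of $y$ on the unit ball gives $|b|\le C\delta$ and $\|KK^\top-G^2\|_{\rm op}\le C\delta$.

For a density $q$ and a unit vector $k$, consider the affinity $\int\sqrt{q(x,y)q(x+k,y)}$. It equals $e^{-k^\top\Sigma k/8}$ for $Q$ and $e^{-(1+|Kk|^2)/8}$ for $P'$. These differ by at most $2H(P',Q)$, so $\|K^\top K-G^2\|_{\rm op}\le C\delta$. It follows that
$$G^2K-KG^2=(G^2-KK^\top)K+K(K^\top K-G^2)$$
has operator norm at most $C\delta$. Since $|g_i^2-g_j^2|\ge2/m$ for $i\ne j$, the off-diagonal entries of $K$ are $O(m\delta)$. Then $|K_{ii}^2-g_i^2|\le C\delta$. Taking $\sigma_i=\operatorname{sgn}K_{ii}$ proves the theorem. ∎

## B Omitted Analysis in Section 3.2

We start from the following form of the theorem of Babai et al. (1991); see Arora and Barak (2009, Chapter 11). Every language in NEXP has a randomized polynomial-time verifier that makes nonadaptive queries to a proof oracle. Members have a proof that is always accepted. For nonmembers, every proof is rejected with probability at least $1/2$.

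The next lemma is a gap version of satisfiability with dependency sets (Peterson and Reif, 1979). Its proof uses the random self-reduction of Beaver and Feigenbaum (1990).

**Lemma 11.** *Consider a circuit $V(q,a)$ with $q\in\{\pm1\}^n$ and $a\in\{\pm1\}^K$, and sets $D_1,\dots,D_K\subseteq[n]$. A strategy chooses each $a_k$ as a function of $q_{D_k}$, and $q$ is uniform. For an inverse-polynomial $\chi$, it is NEXP-hard to distinguish whether some strategy is always accepted or every strategy is rejected with probability at least $\chi$.*

**Proof.** Let the verifier use randomness $r$ and queries $Q_1(r),\dots,Q_b(r)\in\{0,1\}^d$. Take a finite field $\mathbb F$ of characteristic two and size $O(d)$ with distinct nonzero elements $t_0,\dots,t_d$. Let $\alpha_l$ be the interpolation coefficients for which $f(0)=\sum_l\alpha_lf(t_l)$ whenever $\deg f\le d$.

If $\Pi$ is the multilinear extension of a proof and $T_l(\omega)=\Pi(t_l\omega)$, then
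$$\Pi(Q)=\sum_l\alpha_lT_l(\omega+Q/t_l)\qquad\text{for every }\omega\in\mathbb F^d.\tag{17}$$
Let $q=(r,\omega)$, with $\omega$ written as $e$ bits. The strategy supplies values $T_l$ that depend only on $\omega$.

For each pair $(i,l)$, write the shift $Q_i(r)/t_l$ as bits $\delta_1,\dots,\delta_e$. For each $j\le e$, the strategy also supplies $B_j^0,B_j^1\in\mathbb F$, depending only on $(r,\omega_{-j})$. Starting from $U_0=T_l(\omega)$, the circuit tests $B_j^{\omega_j}=U_{j-1}$ and sets $U_j=B_j^{\omega_j\oplus\delta_j}$. It substitutes $U_e$ for $T_l(\omega+\delta)$ in (17), converts the results to bits by testing equality with $1$, and runs the verifier.

An honest strategy makes $U_j$ equal to $T_l$ at $\omega$ shifted by the first $j$ bits of $\delta$. It is always accepted.

Now take a nonmember and a strategy with rejection probability $\varrho$. If test $j$ passes at the point obtained by adding $\delta_j$ to bit $j$ of $\omega$, then $U_j(r,\omega)$ equals $U_{j-1}$ at that point. Each such shift preserves the uniform law. Hence $U_e=T_l(\omega+\delta)$ except with probability $e\varrho$.

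For fixed $\omega$, the right side of (17) defines an oracle that does not depend on $r$. That oracle is rejected with probability at least $1/2$. Thus $\varrho\ge1/2-b(d+1)e\varrho$, which proves the lemma. ∎

**Proof of Theorem 3.** Start from Lemma 11. For each $k$, extend $V$ with four wires that indicate the four possible values of the pair
$$\Big(\prod_{j\in D_k}q_j,\ a_k\Big).$$
Let $L$ consist of these $4K$ wires. Use one sign for each wire of the extended circuit, with $q$ listed first.

We define $\Phi$ in $0/1$ variables. For an AND gate with inputs $a,b$ and output $o$, include $ab-2(a+b)o+3o$. For a NOT gate, include $(a+o-1)^2$. For the output $o$ of $V$, include $1-o$. The sum is a nonnegative integer, and it vanishes exactly on accepting computations.

Choose an inverse-polynomial $p\le\chi/(10Kn^3)$ with $\ell=1/(2p)$ an integer. Between $z$ and $\hat z$, each coordinate changes sign independently with probability $p$. Put
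$$N_1=\sum_k\big(1-(1-2p)^{|D_k|}\big),\qquad N_0=N_1+Kn^2p^2.$$
The $k$th term of $N_1$ is twice the probability that the parity on $D_k$ changes. When a pair changes, exactly two of its four indicators change.

In the Yes case, use the exact field given by an always accepted strategy. A pair can change with its parity unchanged only if at least two signs change. Hence $\mathcal N(\sigma)\le N_0$.

In the No case, take a field of defect at most $p^2$. By rotation invariance, assume $O=I$. Let $a_k(z)$ be its answer signs, and define
$$\alpha_k=\mathbb P[\operatorname{sgn}z_{D_k}=\operatorname{sgn}\hat z_{D_k},\ a_k(z)\ne a_k(\hat z)],\qquad\delta_k=\min_f\mathbb P[a_k(z)\ne f(\operatorname{sgn}z_{D_k})].$$
The defect bound and Lemma 11 give
$$\mathcal N(\sigma)\ge N_1+2\sum_k\alpha_k-4Kp^2,\qquad\sum_k\delta_k\ge\chi-p^2.\tag{18}$$
We claim that
$$\delta_k\le\ell\big((n+1)\alpha_k+n^2p^2\big).\tag{19}$$

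To prove this we adapt the rotation argument of Kindler and O'Donnell (2012). For independent standard Gaussians $Z,Z'$, put $Z_j=\cos(j\pi p)Z+\sin(j\pi p)Z'$. Draw independent uniform signs on $D_k$. Obtain $U_j$ from $Z_j$ by imposing these signs on the coordinates in $D_k$, keeping their absolute values.

Given the signs, $U_0$ and $U_\ell$ are independent, and each has the corresponding conditional law of $z$. All consecutive pairs have the same law. Hence
$$\delta_k\le\mathbb P[a_k(U_0)\ne a_k(U_\ell)]\le\ell\,\mathbb P[a_k(U_0)\ne a_k(U_1)].$$
Let $\varphi$ be the density of $(z,\hat z)$. The pair $(U_0,U_1)$ is supported where the signs on $D_k$ agree. Its density there is $\sum_{F\subseteq D_k}\varphi(u,u'^F)$, where $u'^F$ is $u'$ with the coordinates in $F$ negated.

Each term is at most $\varphi(u,u')$, because the correlation is positive. There are at most $n+1$ terms with $|F|\le1$. The remaining terms have total mass at most $n^2p^2$, since they correspond to two or more sign changes. This proves (19).

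Combining (18) and (19),
$$\mathcal N(\sigma)\ge N_1+2p\chi/n-8Knp^2\ge N_1+12Kn^2p^2\ge N_0+p^2.\qquad∎$$

## C Omitted Analysis in Section 3.4

### C.1 Regularity

In the team of Section 3.3, let $\xi$ consist of all the primitive Gaussians. Add independent noise of variance $\iota^2$ to every observed coordinate, and add $\iota I$ to $\Omega$. This cannot lower $J^*$, since the agents could have generated that noise themselves.

Consider the policy used in the Yes case. Its actions are polynomials of bounded degree, with polynomially bounded coefficients, in three kinds of quantities:

- observed coordinates;
- bounded functions of the signs of variables that have polynomially bounded densities;
- the bounded functions $\mathbb E[\sigma_i|\tilde z,z']$, which have polynomially bounded Lipschitz constants.

The added noise changes one of these signs with probability at most $\iota$ times a polynomial. By Hölder's inequality, the cost of the policy increases by at most $\iota^c$ times a polynomial. A small inverse-polynomial $\iota$ therefore preserves half the gap. The resulting instance is $\kappa$-regular for a polynomial $\kappa$, and a rational threshold is obtained by approximating $\bar J$.

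### C.2 Membership in NEXP

We give a quantitative form of the quantization approach of Saldi et al. (2017). Let $\delta=1/(100\kappa)$ and take a $\delta$-optimal policy. Comparison with the zero policy gives $\|A_{1:T}\|^2\le2\kappa^4$.

Let $Z$ be the largest absolute value of an action coordinate. Since $\sum_{j\ge0}4^j\,\mathbb P[Z>2^j]\le2\,\mathbb EZ^2$, there is $B=2^j$ with
$$C\log(2\kappa)\le j\le\mathrm{poly}(\kappa),\qquad B^2\,\mathbb P[Z>B]\le\delta/\kappa^2.$$
Clip all actions at $\pm B$. The trajectory is unchanged when $Z\le B$, so the cost rises by at most $\kappa\,\mathbb E[|\xi|^2+\kappa B^2;\ Z>B]\le2\delta$.

Next take a grid of mesh $\mu$. Each agent replaces every observed coordinate by a uniform point of its grid interval. It feeds these points to the clipped policy and rounds the resulting action to the grid.

Condition on $\xi$ and on all earlier fed values. The density of the next fed vector is the cell average of a Gaussian density with covariance at least $I/\kappa$. The mean of that Gaussian is within $\mathrm{poly}(\kappa)\mu$ of its value under the clipped policy. Thus the law of $\xi$ and the fed values is within $\mathrm{poly}(\kappa)\mu$ of the original law in total variation. The cost changes by at most $\mathrm{poly}(\kappa)B^2\sqrt\mu$, which is at most $\delta$ for a suitable $\mu=2^{-\mathrm{poly}(\kappa)}$.

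Fix the random offsets without increasing the cost. Finally, let an agent play zero once one of its observations exceeds $B'=2^{\mathrm{poly}(\kappa)}$. By Markov's inequality this costs at most $\delta$ for a suitable $B'$.

The result is a $5\delta$-optimal table of size $2^{\mathrm{poly}(\kappa)}$. For any such table, the actions are constant on each cell of joint observations, and the joint density of $\xi$ and the observations is an explicit Gaussian density there. Riemann sums evaluate the cost to accuracy $\delta$ in exponential time. Guessing the table places the problem in NEXP.

### C.3 Proof of Corollary 6

(a) If a table is given by polynomial-size circuits, the Riemann sums above can be accumulated in polynomial space. Enumerating all such circuits would decide $\mathrm{LQG}(2,2)$ in PSPACE.

(b) Start an independent copy of the two-stage instance at every time. At time $t$, the agents play stage 1 of copy $t$ and stage 2 of copy $t-1$. The state consists of the primitives of these two copies and the previous first-stage actions. The system is time-invariant and its state matrix is nilpotent.

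Data shared with delay two contain nothing about a copy until that copy has ended. Condition on the primitives and noises of all other copies. The decisions in copy $t$ then form an admissible two-stage policy, whose expected cost is at least $J^*$. Repeating a near-optimal two-stage policy approaches this bound and uses only each agent's last two observations. The optimal average cost is therefore $J^*$. ∎

### C.4 Proof of Theorem 7

Let $A$ be symmetric with zero diagonal. Use the cost $c_F+2\theta y^\top Ax+|x|^2$, which is nonnegative for small $\theta$. We show that
$$J^*=3m-\theta^2\max_\sigma\sum_{i<j}\frac{2A_{ij}^2\Sigma_{ii}\Sigma_{jj}}{(\sigma_ig_i+\sigma_jg_j)^2}+O^*(\theta^{2.9}).\tag{20}$$

By (1), it suffices to consider policies with $J\le3m$ and $v=\mathbb E[x|y]$. Use Theorem 1 to write $u=Kx+d$ with $K=G\sigma$. Put $r=\|d\|$ and $\Delta=\mathbb E[dx^\top]$. With $s_{ij}=\Delta_{ij}+\Delta_{ji}$,
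$$J=3m+2\epsilon+2\theta\sum_{i<j}A_{ij}s_{ij}.$$
Thus $\epsilon=O^*(\theta r)$, and Theorem 1 gives $r=O^*(\theta^{0.98})$.

Let $e=x-v$. By (1) and $\epsilon\ge0$, the decoder $\Sigma^{-1}Ky$ has forward cost within $r^2$ of optimal. It is therefore within $r$ of $v$ in $L^2$, and their difference is orthogonal to $e$. It follows that
$$\begin{aligned}
U&:=\Sigma^{-1/2}\mathbb E[yy^\top]\Sigma^{-1/2}-I=\Sigma^{-1/2}(K\Delta^\top+\Delta K)\Sigma^{-1/2}+O^*(r^2),\\
V&:=\Sigma^{1/2}\mathbb E[ee^\top]\Sigma^{1/2}-I=-\Sigma^{-1/2}(K\Delta+\Delta^\top K)\Sigma^{-1/2}+O^*(r^2).
\end{aligned}$$
Under the law $Q$ of Appendix A, the vectors $y$ and $e$ are independent Gaussians. Subadditivity of entropy and the Gaussian entropy bound give
$$\begin{aligned}
2\epsilon&\ge\operatorname{tr}U-\log\det(I+U)+\operatorname{tr}V-\log\det(I+V)\\
&\ge\frac12\sum_{i<j}(U_{ij}-V_{ij})^2-O^*(r^3)\\
&=\sum_{i<j}\frac{(\sigma_ig_i+\sigma_jg_j)^2}{2\Sigma_{ii}\Sigma_{jj}}\,s_{ij}^2-O^*(r^3).
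\end{aligned}$$
Minimizing over each $s_{ij}$ gives the lower bound in (20).

For the upper bound, take $u=(K+\Delta)x$, where $\Delta$ is symmetric with zero diagonal and realizes the minimizing $s_{ij}$. Use the conditional-mean decoder. Then $y$ and $e$ are independent Gaussians, and each inequality above is an equality up to $O^*(\theta^3)$.

Given a graph on $[m]$, put $A_{ij}=0$ on nonedges. On edges, choose a rational $A_{ij}$ such that
$$2A_{ij}^2\Sigma_{ii}\Sigma_{jj}\big[(g_i-g_j)^{-2}-(g_i+g_j)^{-2}\big]$$
is within $1/(10m^2)$ of $1$. The maximum in (20) then equals a known constant plus the size of a maximum cut, up to an error of $1/10$. A small inverse-polynomial $\theta$ completes the reduction from MAX-CUT. ∎
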